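\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\Wd}{\mathcal W_1}
\newcommand{\MP}{\mathrm{MP}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\sd}{sd}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{hyp}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\begin{document}

\title[Zipf's law for deep ReLU networks with heavy-tailed weights]
{Zipf's law for the correlation spectrum of deep ReLU networks with heavy-tailed weights}
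\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a deep ReLU network without biases whose weights are i.i.d.\ and symmetric, with power-law tails of index $\alpha\in(0,2)$. The inputs have i.i.d.\ symmetric coordinates of finite variance, and the widths and the sample size are of order $n$. At any depth between two and $o(\log n)$, we prove that the $o(n)$ largest eigenvalues of the correlation matrix of the last layer follow Zipf's law $\lambda_j\propto 1/j$ in the $\ell^1$ sense, with an explicit slowly varying prefactor. The exponent does not depend on $\alpha$. Up to one outlier, the same holds for the conjugate kernel when the last activation is bounded and Lipschitz. At fixed depth we also find the global law for every Lipschitz last activation. For ReLU its tail index is $\alpha$, twice that of a L\'evy covariance matrix. Finally, for a bounded Lipschitz last activation, the suitably normalized kernel has approximately bounded rank as soon as the depth is of order $\log n$. The proofs couple the network with a Wright--Fisher population.
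\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

We study the eigenvalues of the Gram matrix of the features computed by a deep random network. Spectra of neural representations often follow power laws, a well-known example being the decay $\lambda_j\propto1/j$ measured in the visual cortex~\cite{SPSCH}. Heavy tails also appear in the weight spectra of trained networks~\cite{MM}. It is therefore natural to ask whether heavy-tailed weights can by themselves create a power law in the features, and with which exponent.

Guionnet and Piccolo~\cite{GP} analyzed the conjugate kernel of a single layer $f(WX)$ with heavy-tailed $W$. For bounded, smooth and odd $f$ they showed that all moments of the spectral measure converge to finite limits, so no power law appears. They noted that activations of linear growth, such as ReLU, are out of reach of their method and may need another normalization.

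In this work we treat ReLU networks with two or more layers, where a new phenomenon occurs. Although the inputs are white noise, a positive share of the variance moves to a vanishing fraction of the eigenvalues. These eigenvalues decay like $1/j$, whatever the tail index of the weights. The remaining variance forms a bulk whose law we compute. Depth moves the variance towards the top of the spectrum, and at depth $\log n$ a bounded number of eigenvalues carry almost all of it.

\subsection{Model and main results}

The network has input dimension $n_0=n$, followed by $L=L_n\ge1$ ReLU layers of widths $n_1,\dots,n_L$ and a last layer of width $n_{L+1}=p$. The matrices $W^\ell\in\R^{n_\ell\times n_{\ell-1}}$ have i.i.d.\ entries with law $\nu_w$. The samples $X_1,\dots,X_m\in\R^n$ have i.i.d.\ coordinates with law $\nu_x$. All these variables are independent.

\begin{hyp}[Weights and inputs]\label{h1}
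\leavevmode
\begin{enumerate}
\item[(a)] The law $\nu_w$ is symmetric, and $\nu_w(|w|>t)=t^{-\alpha}(1+O(t^{-\kappa}))$ as $t\to\infty$, for some $\alpha\in(0,2)$ and $\kappa>0$.
\item[(b)] The law $\nu_x$ is symmetric with variance one.
\end{enumerate}
\end{hyp}

Up to scale, (a) covers the symmetric stable, Student and Pareto laws of index $\alpha$.

\begin{hyp}[Linear widths]\label{h2}
For a constant $C_0$, all widths lie in $[n/C_0,C_0n]$, and $p/m\to\gamma\in(0,\infty)$.
\end{hyp}

Put $N=\log(nL)$, $b_0=n$, $b_1=2^{-\alpha/2}n_1N$, and $b_\ell=n_\ell N/2$ for $\ell\ge2$. Writing $t_+=\max(t,0)$, define
\begin{equation}\label{net}
h^0(x)=x,\qquad h^\ell=\big(b_{\ell-1}^{-1/\alpha}W^\ell h^{\ell-1}\big)_+\quad(1\le\ell\le L),\qquad z=b_L^{-1/\alpha}W^{L+1}h^L .
\end{equation}
Since ReLU is homogeneous, the $b_\ell$ only fix the overall scale of $z$. We study $M=YY^\top$, where $Y\in\R^{p\times m}$ is of one of two kinds.
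\begin{itemize}
\item[(K)] $Y_{ij}=m^{-1/2}f(z_i(X_j))$ with $f$ Lipschitz. Then $M$ is the \emph{conjugate kernel}.
\item[(C)] Row $i$ of $Y$ is the vector $(z_i(X_j)_+)_{j\le m}$, centered and scaled to unit length, or zero if this vector is constant. Then $M$ is the sample \emph{correlation matrix} of layer $L+1$ of a plain ReLU network. It does not depend on the $b_\ell$.
\end{itemize}
The \emph{bounded case} means either (C), or (K) with $f$ bounded. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $M$, with $\lambda_j=0$ for $j>p$.

The limits are expressed through one random function of infinitely many variables.

\begin{defn}[Limiting neuron]\label{dlim}
Let $\tau_1<\tau_2<\cdots$ be a Poisson process of rate one, and let $\xi_a=\pm\tau_a^{-1/\alpha}$ with independent fair signs. Let $\chi_1,\chi_2,\dots$ be independent copies of $\sqrt2\,x_+$, where $x\sim\nu_x$. For almost every $\xi$, the series $Z=\sum_a\xi_a\chi_a$ converges in $L^2(\chi)$. Keeping $\xi$ fixed, set
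\[
F=f(Z)\quad\text{in case (K)},\qquad F=\frac{Z_+-\E_\chi Z_+}{\sd_\chi(Z_+)}\quad\text{in case (C)}.
\]
Let $F=\sum_SF_S$ be the Hoeffding decomposition in $L^2(\chi)$. Here $S$ runs over finite sets of indices, and $F_S$ depends only on $(\chi_a)_{a\in S}$ and has mean zero in each of these variables. Define
\[
a_d=\E_\xi\sum_{|S|=d}\|F_S\|^2,\qquad g_L(s)=L(1-s)^{L-1}\1_{[0,1]}(s),\qquad \varrho_L=\sum_{d\ge1}a_d\,g_L^{*d}.
\]
\end{defn}

The $a_d$ do not depend on $L$ and are summable in the bounded case. In case (C), $a_0=0$ and $\varrho_L$ is a probability density. For example, $\varrho_1(s)=\sum_{d\ge1}a_ds^{d-1}/(d-1)!$ on $[0,1]$. Our main result is the following.

\begin{thm}[Zipf's law]\label{tzipf}
Suppose that Assumptions~\ref{h1} and~\ref{h2} hold and that $1\le L=o(\log n)$. In the bounded case, set
\[
\lambda_j^*=\frac{p}{j\log n}\,\varrho_L\Big(\frac{\log j}{\log n}\Big).
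\]
Then, for every sequence $J=o(n)$,
\[
\frac1p\sum_{j=1}^J\big|\lambda_j-\lambda_j^*-pa_0\1_{\{j=1\}}\big|\longrightarrow0\qquad\text{in probability.}
\]
\end{thm}

\begin{cor}\label{cor}
In the setting of Theorem~\ref{tzipf}, with $f$ nonconstant in case \textup{(K)}, the following hold in probability.
\begin{enumerate}
\item[(a)] Let $L$ be fixed. Then $\lambda_{\lfloor n^s\rfloor}=n^{1-s+o(1)}$ for every $s\in(0,1)$. Moreover, for every $\delta>0$, the indices $j\le n$ with $|\lambda_j-\lambda^*_j|>\delta\lambda_j^*$ satisfy $\sum 1/j=o(\log n)$.
\item[(b)] Let $L\to\infty$ and $\theta\in(0,1)$. In case \textup{(C)}, the least $k$ with $\lambda_1+\dots+\lambda_k\ge\theta p$ equals $n^{(c_\theta+o(1))/L}$, where $c_\theta$ is the $\theta$-quantile of the mixture $\sum_da_d\,\mathrm{Gamma}(d,1)$.
\end{enumerate}
\end{cor}

In particular $p^{-1}\tr M^2$ diverges, even for bounded odd $f$, so the method of moments does not apply. A global law exists nonetheless. Write $\MP_\gamma\boxtimes\nu$ for the free multiplicative convolution of the Marchenko--Pastur law with a law $\nu$ on $[0,\infty)$. Its Stieltjes transform $\mathsf s$ solves
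\[
\mathsf s(\omega)=\int\frac{\nu(dt)}{t\,(1-\gamma-\gamma\omega\,\mathsf s(\omega))-\omega},\qquad \operatorname{Im}\omega>0 .
\]

\begin{thm}[Global law]\label{tglobal}
Suppose that Assumptions~\ref{h1} and~\ref{h2} hold and that $L\ge1$ is fixed. Let $V_1,V_2,\dots$ be i.i.d.\ with density $g_L$, independent of $\xi$, and put
\[
D_L=\sum_S\|F_S\|^2\,\1\Big\{\sum_{a\in S}V_a>1\Big\}.
\]
\begin{enumerate}
\item[(a)] In case \textup{(C)}, and in case \textup{(K)} for every Lipschitz $f$, the empirical spectral measure of $M$ converges weakly in probability to $\mu_L=\MP_\gamma\boxtimes\mathrm{Law}(D_L)$.
\item[(b)] In case \textup{(K)} with $f(t)=t_+$, there are $c,C>0$ such that $ct^{-\alpha}\le\mu_L((t,\infty))\le Ct^{-\alpha}$ for large $t$.
\end{enumerate}
\end{thm}

In the bounded case the two theorems split the normalized trace into three parts. The outlier carries $a_0$, the Zipf eigenvalues carry $\int_0^1\varrho_L$, and the bulk carries $\E D_L=\int_1^\infty\varrho_L$.

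The exponent in (b) differs from the one suggested by the entries. The squared norm $\|F\|^2$ of a ReLU neuron has tail index $\alpha/2$, as does the spectrum of a L\'evy covariance matrix~\cite{BDG}. However, singletons $S$ never contribute to $D_L$, so a large bulk eigenvalue requires two large weights.

At fixed depth, both theorems remain true if ReLU is replaced in the first $L$ layers by GELU, SiLU, ELU or softplus (Remark~\ref{rrect}). Our last result describes larger depths, for arbitrary inputs.

\begin{thm}[Collapse at logarithmic depth]\label{tcoll}
Suppose that Assumptions~\ref{h1}(a) and~\ref{h2} hold and that $L\ge c\log n$ for some $c>0$. Let the $X_j$ be i.i.d.\ with any law on $\R^n$ having finite second moments. Replace $b_L$ by $\sum_i(\E_x h^L_i(x)^2)^{\alpha/2}$, and set $z=0$ if this sum vanishes. Then, in case \textup{(K)} with $f$ bounded,
\[
\lim_{k\to\infty}\limsup_{n\to\infty}\ \E\,\frac1p\sum_{j>k}\lambda_j=0 .
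\]
\end{thm}

When $L=o(\log n)$, the same replacement leaves Theorem~\ref{tzipf} unchanged, by Proposition~\ref{pcouple}(b). For nonconstant $f$, that theorem gives $p^{-1}\sum_{j>k}\lambda_j\ge\int_0^{1/2}\varrho_1-o(1)$ for every fixed $k$. The depth $\log n$ in Theorem~\ref{tcoll} is therefore sharp.

We do not prove that $\lambda_j\sim\lambda_j^*$ at every index, and we do not identify the limit when $L\asymp\log n$.

\subsection{Related work}

For light-tailed weights, the global law of the conjugate kernel is due to Pennington and Worah~\cite{PW} and Benigni and P\'ech\'e~\cite{BP} for one layer, and to Fan and Wang~\cite{FW} for several Gaussian layers. The closest work to ours is~\cite{GP}, which treats one heavy-tailed layer. Its class of weights is broader than ours and includes sparse matrices. In all these papers, with a centered activation, $o(n)$ eigenvalues carry a negligible part of the trace.

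Power-law spectra for nonlinear features were obtained by Wortsman and Loureiro~\cite{WL} and by Paquette, Xiao and Zhu~\cite{PXZ}. There the covariance of the inputs already obeys a power law, and the features inherit its exponent up to logarithms. In our setting the input covariance is the identity.

Wide networks with heavy-tailed weights, evaluated on finitely many inputs, converge to stable processes~\cite{FFP,JLLY}. The logarithm in the normalization of a ReLU layer was found by Favaro, Fortini and Peluchetti~\cite{FFP2}. It was extended to fixed depth, with the widths sent to infinity one at a time, in~\cite{BFF}. For linear networks, see Cohen and Newman~\cite{CN} and Xie, Mihalas and Ku\'smierz~\cite{XMK}. The latter authors also observe numerically that heavy tails lower the dimension of recurrent activity.

The population model that we use comes from the solvable directed polymer of Brunet and Derrida~\cite{BD}; see also~\cite{CMR}. Cortines~\cite{Co} described it as a Wright--Fisher model with random fitness, and proved that its genealogy converges to the Bolthausen--Sznitman coalescent on the time scale $\log n$. We need the sizes of its small families before that time, and we derive them directly. We also use the series representation of~\cite{LWZ}. The idea that high-order components of a kernel act as a diagonal matrix is borrowed from~\cite{GMMM}.

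\subsection{Outline of proofs}

View each neuron as a vector in $L^2$ of the input law. The quantity $\|h_i^\ell\|^\alpha$ has tail $1/t$, whatever $\alpha$ is. A neuron of the next layer receives its largest contribution from neuron $i$ with probability roughly proportional to this same quantity. The $j$th largest of these probabilities is therefore about $1/(j\log n)$, which is the origin of the exponent.

A neuron with a large norm is almost a multiple of one neuron of the previous layer, which we regard as its parent. In this way the network becomes a Wright--Fisher population, at a cost of $O(1/\log n)$ per layer. Tracing ancestors back to the input gives each coordinate $k$ a mass $P_k$. The weights met along a lineage are about $n^{-U_1},\dots,n^{-U_L}$, with independent uniform $U_\ell$, and $P_k$ is governed by the largest of them. This produces $g_L$, the density of $\min_\ell U_\ell$.

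A neuron of the last layer is then a copy of $F$ whose variables are input coordinates drawn from $P$. Its Hoeffding component on a set $B$ of coordinates is shared with about $n\prod_{k\in B}P_k$ other neurons. The components shared by many neurons give the Zipf eigenvalues. The others are private to one neuron and give the bulk.

\subsection{Overview}

Section~\ref{swf} constructs the coupling, and Section~\ref{sgen} determines the masses $P_k$. Section~\ref{sspec} proves Theorems~\ref{tzipf} and~\ref{tglobal}, and Section~\ref{scoll} proves Theorem~\ref{tcoll}.

Throughout, $H$ is the $L^2$ space of the input law and $\|\cdot\|$ is its norm. Constants $C$ do not depend on $n$ or $L$. In Sections~\ref{swf}--\ref{sspec} we assume
\[
\eps:=L/\log n\longrightarrow0,\qquad\text{so that } N\sim\log n .
\]

\section{Reduction to a Wright--Fisher model}\label{swf}

This section replaces the first $L$ layers by a population in which each individual copies one parent.

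\subsection{Preliminaries}

Let $w_j$ be i.i.d.\ with law $\nu_w$. For finitely many vectors $v_j\in H$ and $t>0$,
\begin{equation}\label{tail}
\PP\Big(\Big\|\sum_jw_jv_j\Big\|>t\Big)\le Ct^{-\alpha}\sum_j\|v_j\|^\alpha .
\end{equation}
Indeed, a union bound handles the event that some term has norm larger than $t$. The truncated terms are centered, and Chebyshev's inequality applies because $\E[w^2;|w|\le y]\le Cy^{2-\alpha}$.

\begin{lem}\label{lone}
There is $\beta\in(\alpha,\min(2,2\alpha))$ with the following property. Let $\rho$ be a finite probability vector and let $\phi_j\in H$ be unit vectors. One can couple $(w_j)$ with the sequence $\xi$, and with i.i.d.\ marks $j_1,j_2,\dots$ of law $\rho$ independent of $\xi$, so that for all $R\ge1$,
\[
\E\Big[\Big\|\sum_jw_j\rho_j^{1/\alpha}\phi_j-\sum_{a\le R}\xi_a\phi_{j_a}\Big\|^\beta;\ j_1,\dots,j_R\text{ distinct}\Big]\le C(\max_j\rho_j)^{\beta/\alpha-1}+CR^{1-\beta/\alpha}.
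\]
\end{lem}

\begin{proof}
We may assume that all $\rho_j>0$. Let $a(j)$ be the first index with mark $j$, and set $\tilde w_j=\rho_j^{-1/\alpha}\xi_{a(j)}$. The variables $\rho_j\tau_{a(j)}$ are independent standard exponentials. Hence the $\tilde w_j$ are i.i.d.\ and symmetric, with $\PP(|\tilde w_j|>t)=1-e^{-t^{-\alpha}}$.

Give $w_j$ the sign of $\tilde w_j$, and couple the moduli by their quantiles. Both upper quantile functions are $y^{-1/\alpha}(1+O(y^{\kappa'}))$ on $(0,1)$, with $\kappa'=\min(1,\kappa/\alpha)$. So $\E|w_j-\tilde w_j|^\beta<\infty$ when $\beta>\alpha$ is close enough to $\alpha$.

If the first $R$ marks are distinct, the vector to be estimated is
\[
\sum_j(w_j-\tilde w_j)\rho_j^{1/\alpha}\phi_j+\sum_{j:\,a(j)>R}\xi_{a(j)}\phi_j .
\]
For independent fair signs and $\beta\le2$ we have $\E\|\sum\pm c_j\phi_j\|^\beta\le(\sum c_j^2)^{\beta/2}\le\sum|c_j|^\beta$. The two sums thus have $\beta$th moments at most $C\sum_j\rho_j^{\beta/\alpha}$ and $\sum_{a>R}\E\tau_a^{-\beta/\alpha}$. Since $1<\beta/\alpha<2$, we have $\E\tau_a^{-\beta/\alpha}\le Ca^{-\beta/\alpha}$ for $a\ge2$, and the claim follows.
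\end{proof}

We describe layer $\ell$ by its total mass and by a probability measure on the unit sphere of $H$:
\[
T_\ell=\frac1{b_\ell}\sum_i\|h_i^\ell\|^\alpha,\qquad\rho^\ell_i=\frac{\|h_i^\ell\|^\alpha}{b_\ell T_\ell},\qquad\phi_i^\ell=\frac{h_i^\ell}{\|h_i^\ell\|},\qquad\Gamma_\ell=\sum_i\rho_i^\ell\delta_{\phi_i^\ell}.
\]
Thus $T_0=1$, and $\Gamma_0$ is uniform on the coordinates $x_1,\dots,x_n$. By homogeneity, $h_i^\ell=T_{\ell-1}^{1/\alpha}\hat h_i^\ell$, where
\begin{equation}\label{hom}
\hat h_i^\ell=\Big(\sum_jW^\ell_{ij}(\rho_j^{\ell-1})^{1/\alpha}\phi_j^{\ell-1}\Big)_+,\qquad\text{and}\qquad z_i=T_L^{1/\alpha}\sum_jW^{L+1}_{ij}(\rho_j^L)^{1/\alpha}\phi_j^L .
\end{equation}
To cover the event that a layer vanishes, we compute $(\rho^\ell,\phi^\ell)$ recursively from $\hat h^\ell$. If $\hat h^\ell=0$, we restart from uniform weights and the constant function $1$. The identities above remain true.

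\subsection{The population model}

\begin{defn}\label{dwf}
Generation $\ell\in\{1,\dots,L\}$ consists of the individuals $v=(\ell,i)$ with $i\le n_\ell$. They have independent \emph{fitnesses}
\[
\eta_v=\frac1{n_1N\mathcal E_v}\quad(\ell=1),\qquad\eta_v=\frac{2\mathcal B_v}{n_\ell N\mathcal E_v}\quad(\ell\ge2),
\]
where $\mathcal E_v$ is a standard exponential and $\mathcal B_v$ is an independent Bernoulli$(1/2)$ variable. Put $\Sigma_\ell=\sum_i\eta_{\ell,i}$. The \emph{weight} of $v$ is $q_v=\eta_v/\Sigma_\ell$, with uniform weights if $\Sigma_\ell=0$.

Given the fitnesses, the individuals make independent choices. An individual of generation $1$ chooses a uniform \emph{root} $k\le n$ and a fair sign, and its \emph{type} is $\sqrt2(\pm x_k)_+\in H$. An individual of generation $\ell\ge2$ chooses a parent in generation $\ell-1$ according to the weights, and inherits its root and type. We denote by $\tilde\Gamma_\ell$ the weighted distribution of types in generation $\ell$.
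\end{defn}

The positive fitnesses of generation $\ell$ have intensity $N^{-1}y^{-2}\exp(-c_\ell/(n_\ell Ny))\,dy$, with $c_\ell\in\{1,2\}$. Let $\Sigma_\ell(y)=\sum_i\eta_{\ell,i}\1\{\eta_{\ell,i}\le y\}$. Integrating, we obtain, uniformly for $y\ge1/n$,
\begin{equation}\label{mom}
\begin{gathered}
\E\,\#\{i:\eta_{\ell,i}>y\}=\frac{1+o(1)}{Ny},\qquad\E\Sigma_\ell(y)=\frac{\log(nNy)+O(1)}N,\\
\var\Sigma_\ell(y)\le\E\sum_i\eta_{\ell,i}^2\1\{\eta_{\ell,i}\le y\}\le\frac yN .
\end{gathered}
\end{equation}
The choice $y=1$ gives
\begin{equation}\label{half}
\PP\big(\Sigma_\ell\notin[\tfrac12,2]\big)\le C/N .
\end{equation}

\begin{lem}\label{lprod}
Let $y=y_n\in[1/n,1]$ be such that the $\E\Sigma_r(y)$ are bounded away from zero. Then, in probability,
\begin{equation}\label{doob}
\max_{\ell\le L}\Big|\prod_{r\le\ell}\frac{\Sigma_r(y)}{\E\Sigma_r(y)}-1\Big|\to0 .
\end{equation}
Moreover, $\max_v\eta_v\to0$ and $\max_\ell|\prod_{r\le\ell}\Sigma_r-1|\to0$ in probability. In particular $\max_\ell|\Sigma_\ell-1|\to0$.
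\end{lem}

\begin{proof}
The products in~\eqref{doob} form a martingale with mean one and second moment at most $(1+C/N)^L\to1$. Doob's inequality gives~\eqref{doob}.

Now take $y=\sqrt\eps$. By~\eqref{mom}, no fitness exceeds $y$, except with probability $O(\sqrt\eps)$. Since $\log(nNy)=N+\log(Ny/L)$, we have
\[
\E\Sigma_r(y)=1+O(N^{-1}\log(1/\eps))=1+o(1/L).
\]
The remaining claims follow from~\eqref{doob}.
\end{proof}

\subsection{The coupling}

Let $\Wd$ be the Wasserstein distance of order one on the unit sphere of $H$.

\begin{prop}\label{pcouple}
The network and the population can be coupled so that the following hold.
\begin{enumerate}
\item[(a)] We have $\E\Wd(\Gamma_1,\tilde\Gamma_1)\le C/N$ and, for $\ell\ge2$,
\begin{equation}\label{step}
\E\Wd(\Gamma_\ell,\tilde\Gamma_\ell)\le\E\Wd(\Gamma_{\ell-1},\tilde\Gamma_{\ell-1})+C/N .
\end{equation}
Consequently $\E\Wd(\Gamma_L,\tilde\Gamma_L)\le C\eps$.
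\item[(b)] In probability, $T_L\to1$ and $\max_j\rho_j^L\to0$.
\end{enumerate}
\end{prop}

\begin{proof}
Suppose that both objects have been built up to level $\ell-1$, and condition on them. Construct the rows of $W^\ell$ independently by Lemma~\ref{lone}, applied to $(\rho^{\ell-1},\phi^{\ell-1})$. Let $\xi_{i1}$ and $j_i$ be the first point and the first mark of row $i$. The case $R=1$ of the lemma gives
\[
\hat h_i^\ell=\check h_i+r_i,\qquad\check h_i=(\xi_{i1}\phi_{j_i}^{\ell-1})_+,\qquad\E\|r_i\|^\beta\le C .
\]
Set $\eta_{\ell,i}=\|\check h_i\|^\alpha/b_\ell$.

If $\ell=1$, then $\|\check h_i\|=|\xi_{i1}|/\sqrt2$. We take the direction $\phi_i'$ of $\check h_i$ as the type of $(1,i)$.

If $\ell\ge2$, the functions $\phi_j^{\ell-1}$ are nonnegative, so $\check h_i=(\xi_{i1})_+\phi_i'$ with $\phi_i'=\phi_{j_i}^{\ell-1}$. Take a coupling of the probability vectors $\rho^{\ell-1}$ and $q_{\ell-1,\cdot}$ that realizes $\Wd(\Gamma_{\ell-1},\tilde\Gamma_{\ell-1})$. Draw the parent of $(\ell,i)$ from its conditional law given $j_i$.

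The marks are independent of the points, so the new generation has the law of Definition~\ref{dwf}. Let $\Gamma'_\ell=\sum_iq_{\ell,i}\delta_{\phi_i'}$. Then $\Gamma_1'=\tilde\Gamma_1$. For $\ell\ge2$, the same independence shows that the conditional mean of $\Wd(\Gamma'_\ell,\tilde\Gamma_\ell)$ is at most $\Wd(\Gamma_{\ell-1},\tilde\Gamma_{\ell-1})$. It remains to compare $\Gamma_\ell$ with $\Gamma'_\ell$.

Let $\psi$ be $1$-Lipschitz on the sphere with $|\psi|\le2$. Put $\bar\psi(h)=\|h\|^\alpha\psi(h/\|h\|)$ and $\bar\psi(0)=0$. With $\alpha'=\min(1,\alpha)$,
\begin{equation}\label{elem}
|\bar\psi(h+r)-\bar\psi(h)|\le C\big(\|r\|^\alpha+\|h\|^{\alpha-\alpha'}\|r\|^{\alpha'}\big).
\end{equation}
This is clear if $\|r\|\ge\|h\|/2$. Otherwise the left side is at most $C\|h\|^{\alpha-1}\|r\|$, which suffices.

At $(h,r)=(\check h_i,r_i)$, the right side of~\eqref{elem} has bounded mean. For $\alpha>1$ this follows from H\"older's inequality, because $(\alpha-1)\beta/(\beta-1)<\alpha$ and $|\xi_{i1}|$ has all moments of order less than $\alpha$. Let $\Delta_\ell$ be the sum over $i$ of these right sides, divided by $b_\ell$. Then $\E\Delta_\ell\le C/N$. With $\hat\Sigma_\ell=b_\ell^{-1}\sum_i\|\hat h_i^\ell\|^\alpha$, we have for all such $\psi$
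\[
\Big|\hat\Sigma_\ell\int\psi\,d\Gamma_\ell-\Sigma_\ell\int\psi\,d\Gamma_\ell'\Big|\le\Delta_\ell,\qquad|\hat\Sigma_\ell-\Sigma_\ell|\le\Delta_\ell .
\]
By Kantorovich duality, $\Wd(\Gamma_\ell,\Gamma_\ell')\le6\Delta_\ell$ when $\Sigma_\ell\ge1/2$. Together with~\eqref{half}, this proves (a).

For (b), note that $T_L=\prod_\ell\hat\Sigma_\ell$ and $\E\sum_\ell\Delta_\ell\le C\eps$. Also $\max_j\rho_j^L\le(\max_v\eta_v+\Delta_L)/\hat\Sigma_L$. Lemma~\ref{lprod} gives both claims.
\end{proof}

\section{Genealogical estimates}\label{sgen}

We now determine how the weight of generation $L$ is shared among the roots.

\subsection{Profiles}

The \emph{profile} of a summable family $\lambda=(\lambda_j)$ of nonnegative numbers is
\[
\cN_\lambda(u)=e^{-u}\,\#\{j:\lambda_j>e^{-u}\},\qquad u\in\R .
\]
Let $\lambda^\downarrow$ be the decreasing rearrangement. The substitution $t=e^{-u}$ gives
\begin{equation}\label{iso}
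\int\cN_\lambda=\sum_j\lambda_j,\qquad\|\cN_\lambda-\cN_{\lambda'}\|_{L^1}=\|\lambda^\downarrow-\lambda'^{\downarrow}\|_{\ell^1}\le\|\lambda-\lambda'\|_{\ell^1}.
\end{equation}
Let $\mathsf e(u)=e^{-u}\1_{\{u>0\}}$ and $\Lambda_\lambda=\sum_j\lambda_j\delta_{-\log\lambda_j}$. Directly from the definition, for $c>0$,
\begin{equation}\label{prof}
\cN_\lambda=\Lambda_\lambda*\mathsf e,\qquad\cN_{c\lambda}(u)=c\,\cN_\lambda(u+\log c).
\end{equation}
Since $e^u\cN_\lambda(u)$ is nondecreasing,
\begin{equation}\label{sup}
\max_j\lambda_j\le\sup\cN_\lambda\le e\,\sup_u\int_u^{u+1}\cN_\lambda .
\end{equation}
The profile that we shall find is the probability density
\[
G(u)=\frac1{\log n}\,g_L\Big(\frac u{\log n}\Big).
\]
It has supremum $\eps$, total variation $2\eps$, and mean at most $1/\eps$. The first two bounds pass to $G^{*d}$. In particular, a shift by $c$ changes $G^{*d}$ by at most $2\eps|c|$ in $L^1$.

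\subsection{The masses of the input coordinates}

\begin{prop}\label{pgen}
There are a random probability vector $(P_k)_{k\le n}$ and random functions $\zeta_k\in\{\sqrt2(x_k)_+,\sqrt2(-x_k)_+\}$ such that, in probability,
\[
\|\cN_P-G\|_{L^1}\to0,\qquad\max_kP_k\to0,\qquad\Wd\Big(\Gamma_L,\sum_kP_k\delta_{\zeta_k}\Big)\to0 .
\]
\end{prop}

\begin{proof}
The \emph{lineage} of an individual consists of itself and its ancestors. The \emph{flow} through $v$ is the total weight of the individuals of generation $L$ whose lineage contains $v$. The \emph{leader} of $k$ is an individual of largest weight among those with root $k$, over all generations. Let $P_k$ be the flow through the leader of $k$, and let $\zeta_k$ be its type. If no individual has root $k$, set $P_k=0$ and choose the sign arbitrarily. Then $\sum_kP_k\delta_{\zeta_k}\le\tilde\Gamma_L$.

It suffices to show that
\begin{equation}\label{lower}
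\E\int(G-\cN_P)_+\to0 .
\end{equation}
Indeed, $\int\cN_P\le1=\int G$, so~\eqref{lower} gives $\|\cN_P-G\|_{L^1}\to0$ and $\sum_kP_k\to1$. We then normalize $P$ and apply~\eqref{iso}, \eqref{sup} and Proposition~\ref{pcouple}.

Fix $\delta_0\in(0,1/2)$. The points $u=s\log n$ with $s\in(0,1)$ and $\delta_0\le(1-s)^L\le1-\delta_0$ have $G$-measure $1-2\delta_0$. Hence~\eqref{lower} follows if, along every sequence of such points,
\begin{equation}\label{goal}
\big(1-\cN_P(u)/G(u)\big)_+\to0\qquad\text{in probability.}
\end{equation}
Put $t=e^{-u}=n^{-s}$ and $\mathsf n=\eps/t$. We have $\delta_0\le Ls\le\log(1/\delta_0)$ and $1-s\ge\delta_0$. Thus $t\le e^{-\delta_0/\eps}$, $\mathsf n\to\infty$ and $nt\to\infty$. Since $G(u)/t=\mathsf n(1-s)^{L-1}$, we must find about this many roots with $P_k>t$.

\smallskip
\emph{Step 1: the weights.} Call $v$ \emph{heavy} if $q_v>t$, and \emph{light} otherwise. Let $\pi_r$ be the total weight of the light individuals of generation $r$, and let $Q=\sum_{v\text{ light}}q_v^2$. By Lemma~\ref{lprod}, $q_v=(1+o_{\PP}(1))\eta_v$ uniformly in $v$. So~\eqref{mom} gives
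\begin{equation}\label{w1}
\#\{v\text{ heavy}\}=O_{\PP}(\mathsf n),\qquad Q=O_{\PP}(\eps t).
\end{equation}
With probability tending to one, $\Sigma_r(t/2)\le\pi_r\Sigma_r\le\Sigma_r(2t)$ for all $r$. For $y\in\{t/2,2t\}$,
\[
\E\Sigma_r(y)=1-s\,\frac{\log n}N+O\Big(\frac{\log(1/\eps)}N\Big)=(1-s)(1+o(1/L)).
\]
Lemma~\ref{lprod} therefore gives
\begin{equation}\label{w2}
\prod_{r\le\ell}\pi_r=(1+o_{\PP}(1))(1-s)^\ell\qquad\text{uniformly in }\ell\le L .
\end{equation}

Fix a small $\delta>0$ and a large $A$. Call $v=(\ell,i)$ a \emph{candidate} if
\[
(1+\delta)\,t\,(1-s)^{\ell-L}<\eta_v\le At .
\]
Let $U$ be the sum of $(1-s)^{\ell-1}$ over all candidates. It is a sum of independent variables in $[0,1]$, so $\var U\le\E U=O(\mathsf n)$. Computing its mean by~\eqref{mom}, we get
\begin{equation}\label{w3}
U\ge\mathsf n\Big(\frac{(1-s)^{L-1}}{1+\delta}-\frac1A-o_{\PP}(1)\Big).
\end{equation}
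By~\eqref{w2}, with probability tending to one, every candidate is heavy and satisfies
\begin{equation}\label{w4}
q_v\le2At,\qquad q_v\prod_{r>\ell}\pi_r\ge(1+\delta/2)\,t .
\end{equation}

\smallskip
\emph{Step 2: the genealogy.} Condition on fitnesses for which~\eqref{w4} holds. The successive ancestors of an individual are then independent, and each is distributed according to the weights of its generation. Two lineages evolve independently until they meet. The probability that they first meet at a given proper ancestor $v''$ of both is at most $q_{v''}^2$.

We consider three properties of a candidate $v=(\ell,i)$:
\begin{enumerate}
\item[(i)] all its proper ancestors are light;
\item[(ii)] no other heavy individual has the same root;
\item[(iii)] the flow through $v$ exceeds $t$.
\end{enumerate}
Candidates with (ii) and (iii) are the leaders of distinct roots with $P_k>t$.

Property (i) has probability $\prod_{r<\ell}\pi_r$. If two distinct candidates both satisfy (i), their lineages can meet only at a light individual. The covariance of the two events is therefore at most $Q$. By~\eqref{w1} and~\eqref{w2}, the number of candidates with (i) has conditional mean $U+o_{\PP}(\mathsf n)$ and conditional variance $O_{\PP}(\mathsf n+\mathsf n^2Q)=o_{\PP}(\mathsf n^2)$.

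Suppose that $v$ satisfies (i) and shares its root with a given heavy $v'\ne v$. There are three possibilities. The lineages first meet at $v$, or they first meet at a light individual, or they never meet but choose the same root. These events have probabilities at most $q_v$, $Q$ and $1/n$. So (i) holds and (ii) fails with probability at most
\[
\#\{v'\text{ heavy}\}\,(2At+Q+1/n)=O_{\PP}(\eps).
\]

For (iii), keep only the part of the flow carried by lineages that are light in all generations $r>\ell$. This part has mean $q_v\prod_{r>\ell}\pi_r$. To bound its second moment, follow the lineages of two individuals drawn independently from the weights of generation $L$. Pairs that do not meet in a generation $r>\ell$ contribute at most the square of the mean. The other pairs meet at a light individual and then pass through $v$, so they contribute at most $Qq_v$. By Chebyshev's inequality and~\eqref{w4}, property (iii) fails with probability at most
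\[
\frac{2AtQ}{(\delta t/2)^2}=O_{\PP}(\eps).
\]

There are $O_{\PP}(\mathsf n)$ candidates, so $U-o_{\PP}(\mathsf n)$ of them have all three properties. Recall that $(1-s)^{L-1}\ge\delta_0$. Letting $\delta\to0$ and $A\to\infty$ in~\eqref{w3} proves~\eqref{goal}.
\end{proof}

\section{Convergence of the spectrum}\label{sspec}

For $y=(y_1,\dots,y_p)\in H^p$, let $Y[y]$ be the matrix with entries $m^{-1/2}y_i(X_j)$. Its $i$th row has expected squared length $\|y_i\|^2$. We write $s_j(\cdot)$ for singular values, and $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\rm tr}$ for the Frobenius and trace norms.

We use two standard inequalities~\cite{Bh}. First, the ordered eigenvalues of two positive operators differ in $\ell^1$ by at most the trace norm of their difference. Second, Mirsky's inequality and Cauchy--Schwarz give
\begin{equation}\label{mirsky}
\sum_{j\le J}|s_j(Y')^2-s_j(Y'')^2|\le(\|Y'\|_{\rm F}+\|Y''\|_{\rm F})\Big(\sum_{j\le J}s_j(Y'-Y'')^2\Big)^{1/2}.
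\end{equation}

\subsection{Approximation by simple neurons}

We first check that Definition~\ref{dlim} is nondegenerate. Let $c>0$ belong to the support of $\chi_1$. We have $\PP(\chi_a=0)\ge1/2$, and the remainders of the series $Z$ tend to zero in $L^2(\chi)$. Hence, given $\xi$, the support of $Z$ contains $0$ and every $c\xi_a$. It follows that $\sd_\chi(Z_+)>0$ almost surely. Since $\xi_1$ has full support, it also follows that $\sum_{d\ge1}a_d>0$ whenever $f$ is nonconstant.

\begin{defn}\label{dsimple}
A \emph{simple neuron} is a random function $\Phi:\R^R\to\R$ drawn from a finite set of bounded measurable functions. Given $(P,\zeta)$, the associated features are defined as follows. For each $i\le p$, draw independently a copy $\Phi_i$ of $\Phi$ and indices $k_{i1},\dots,k_{iR}$ with law $P$. Set
\[
y_i=\Phi_i(\zeta_{k_{i1}},\dots,\zeta_{k_{iR}})\,\1\{k_{i1},\dots,k_{iR}\text{ distinct}\}.
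\]
\end{defn}

We identify $\Phi$ with $\Phi(\chi_1,\dots,\chi_R)\in L^2(\chi)$. Note that the $\zeta_k$, as functions of the input, are independent copies of $\chi_1$.

\begin{lem}\label{lsimple}
For each $\delta>0$ there are a simple neuron $\Phi$, which is a function of $\xi$, and a coupling such that
\[
\E\min(1,\|F-\Phi\|^2)\le\delta,\qquad\limsup_n\frac1p\sum_i\E\min\big(1,|\mathrm{row}_i(Y-Y[y])|^2\big)\le\delta .
\]
In the bounded case, the same holds without the minima.
\end{lem}

\begin{proof}
Let $\Psi(h)=f(h)$ in case (K). In case (C), let $\Psi(h)$ be the standardization of $h_+$, or zero if $h_+$ is constant. The first map is Lipschitz on $L^2$. The second satisfies $\|\Psi(h)-\Psi(h')\|\le2\|h-h'\|/\sd(h'_+)$. With $Z^R=\sum_{a\le R}\xi_a\chi_a$, it follows that $\Psi(Z^R)\to F$ in $L^2(\chi)$ almost surely.

Construct the rows of $W^{L+1}$ independently by Lemma~\ref{lone}, applied to $(\rho^L,\phi^L)$. From each mark, draw an index $k_{ia}$ using an optimal coupling of $\Gamma_L$ with $\sum_kP_k\delta_{\zeta_k}$. Given the first $L$ levels, these indices are i.i.d.\ with law $P$ and independent of the points $\xi_{ia}$. Put $Z_i^R=\sum_{a\le R}\xi_{ia}\zeta_{k_{ia}}$.

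By Propositions~\ref{pcouple} and~\ref{pgen}, the first $R$ marks of a row are distinct with probability tending to one, and so are its first $R$ indices. The same propositions and~\eqref{hom} give
\begin{equation}\label{zapprox}
\|z_i-Z_i^R\|\to0\quad\text{in probability, as $n\to\infty$ and then $R\to\infty$.}
\end{equation}
When the indices are distinct, $Z_i^R$ is a copy of $Z^R$. Its positive part therefore has standard deviation bounded below in probability, in the same iterated limit. Hence $\|\Psi(z_i)-\Psi(Z_i^R)\|\to0$ as well.

Fix a large $R$. The variable $\Psi(Z^R)$ takes values in the separable space $L^2(\chi_1,\dots,\chi_R)$, in which bounded functions are dense. So it can be approximated in probability by a simple neuron $\Phi$. Let $\Phi_i$ be the same function of $(\xi_{ia})_a$. Then $\|F-\Phi\|$ and, for large $n$, $\|\Psi(z_i)-y_i\|$ are as small as we wish in probability. In the bounded case we can keep $\|\Phi\|$ below a fixed constant, so they are also small in mean square.

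In case (K), the $i$th row of $Y$ is the sampled version of $\Psi(z_i)$, and we conclude by integrating over the samples.

In case (C), the $i$th row of $Y$ is the empirical standardization of that sampled version. As $y_i$ is bounded, its empirical mean and second moment differ from the true ones by $o(1)$ in mean square. With probability close to one, they are thus close to $0$ and $1$. Empirical standardization is Lipschitz near such vectors and moves them only slightly. So the $i$th rows of $Y$ and $Y[y]$ are close in probability. Their squared lengths are at most a fixed constant, up to $o(1)$ in mean, so the rows are close in mean square.
\end{proof}

\begin{rmk}[Other rectifiers]\label{rrect}
Let $L$ be fixed, and replace ReLU in~\eqref{net} by a measurable $\sigma$ with $\sup_t|\sigma(t)-t_+|<\infty$. Use the same weights, denote the new neurons by $h^{\ell,\sigma}$ and $z^\sigma$, and put $e_\ell=b_\ell^{-1}\sum_i\|h_i^{\ell,\sigma}-h_i^\ell\|^\alpha$. Given the previous layers, \eqref{tail} yields
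\[
\E\min(1,e_\ell)\le\frac{Cn_\ell}{b_\ell}(1+e_{\ell-1}\log b_\ell)\le C(N^{-1}+e_{\ell-1}).
\]
Since $e_0=0$, we get $e_L\to0$ and then $\|z_i^\sigma-z_i\|\to0$ in probability. So~\eqref{zapprox} and Lemma~\ref{lsimple} still hold, and the rest of this section applies unchanged.
\end{rmk}

\begin{lem}\label{lreduce}
It suffices to prove Theorems~\ref{tzipf} and~\ref{tglobal}(a) with $Y$ replaced by $Y[y]$ and $F$ replaced by a fixed simple neuron $\Phi$.
\end{lem}

\begin{proof}
Take $\Phi$ from Lemma~\ref{lsimple}. In the bounded case, \eqref{mirsky} shows that the eigenvalues divided by $p$ change by $O(\sqrt\delta)$ in $\ell^1$, in expectation. By Cauchy--Schwarz, $(a_d)$ also changes by $O(\sqrt\delta)$ in $\ell^1$. Since $\sum_jG^{*d}(\log j)/j\le1+C\eps$ for all $d$, the same is true of $(\lambda_j^*/p)$.

For the global law, the rows of $Y-Y[y]$ of length greater than one form a matrix of expected rank at most $(\delta+o(1))p$. The other rows have expected squared Frobenius norm at most $(\delta+o(1))p$. By the rank and Hoffman--Wielandt inequalities~\cite{BS}, the two singular value distributions are close in the L\'evy metric. Given $(V_a)$, the variable $\sqrt{D_L}$ is the norm of an orthogonal projection of $F$, so it changes by at most $\|F-\Phi\|$. Finally, $\nu\mapsto\MP_\gamma\boxtimes\nu$ is weakly continuous. Let $\delta\to0$.
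\end{proof}

Until the end of the proof of Theorem~\ref{tglobal}(a), we fix $\Phi$. The quantities $a_d$ and $D_L$ refer to $\Phi$, and constants may depend on it. By conditioning and passing to subsequences, we treat $(P,\zeta)$ as deterministic, with $\|\cN_P-G\|_{L^1}\to0$ and hence $\max_kP_k\to0$.

\subsection{The population operator}

Let $K=\E[y_1\otimes y_1]$, a positive operator on $H$. The expectation is over $\Phi_1$ and the indices. Put $\cG=\sum_{d=1}^Ra_dG^{*d}$, so that $\lambda_j^*/p=\cG(\log j)/j$.

\begin{prop}\label{ppop}
We have $\sum_{j\ge1}|\lambda_j(K)-\cG(\log j)/j-a_0\1_{\{j=1\}}|\to0$.
\end{prop}

\begin{proof}
\emph{Step 1: block diagonalization.} Drop the index $i=1$. For $B\subseteq\{1,\dots,n\}$, let $H_B\subset H$ be the Hoeffding subspace of $B$, and let $P_B=\prod_{k\in B}P_k$. Write $y=\sum_{S\subseteq\{1,\dots,R\}}y^S$, where $y^S$ is obtained by replacing $\Phi$ with its component $\Phi_S$. Then $y^S\in H_B$ for $B=\{k_a:a\in S\}$.

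Let $a\in S\setminus S'$. Condition on $\Phi$ and on all indices other than $k_a$. Apart from the indicator, $y^{S'}$ does not depend on $k_a$. Different values of $k_a$ give orthogonal vectors $y^S$, so their average has norm at most $C(\sum_kP_k^2)^{1/2}$. Therefore $\|\E[y^S\otimes y^{S'}]\|_{\rm tr}\to0$ for $S\ne S'$, and
\begin{equation}\label{block}
\|K-K'\|_{\rm tr}\to0,\qquad K':=\sum_S\E[y^S\otimes y^S]=\bigoplus_{|B|\le R}K_B,
\end{equation}
where $K_B$ acts on $H_B$.

Let $|S|=|B|=d$. The probability that all indices are distinct and that $(k_a)_{a\in S}$ is a given enumeration of $B$ equals $c_BP_B$. Here $c_B\in[1-R^2\max_kP_k,1]$ depends only on $B$. So $K_B$ has the same nonzero eigenvalues as $c_BP_BA_d$, where
\[
A_d=\sum_{|S|=d}\ \sum_{\iota:S\to\{1,\dots,d\}\text{ bijective}}\E\big[\Phi_S\big((\chi_{\iota(a)})_{a\in S}\big)^{\otimes2}\big].
\]
The operator $A_d$ does not depend on $n$, has finite rank, and has trace $d!\,a_d$.

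\smallskip
\emph{Step 2: the profile.} By~\eqref{prof},
\[
\|\Lambda_P*G-G*G\|_{L^1}\le\|G-G*\mathsf e\|_{L^1}+\|\cN_P-G\|_{L^1}\to0 .
\]
The family of all products $P_{k_1}\cdots P_{k_d}$ has profile $\Lambda_P^{*(d-1)}*\cN_P$. By induction, this is $G^{*d}+o(1)$ in $L^1$. The products with a repeated index have sum $o(1)$, so~\eqref{iso} gives
\begin{equation}\label{PB}
\big\|\cN_{(P_B)_{|B|=d}}-G^{*d}/d!\big\|_{L^1}\to0,\qquad1\le d\le R .
\end{equation}
By~\eqref{prof}, multiplying this family by a positive eigenvalue of $A_d$ multiplies its profile by that eigenvalue and shifts it by a constant. The shift and the factors $c_B$ cost $o(1)$ in $L^1$. Profiles add under disjoint unions. Hence the ordered eigenvalues $\lambda'$ of $\bigoplus_{B\ne\emptyset}K_B$ satisfy
\[
\|\cN_{\lambda'}-\cG\|_{L^1}\to0 .
\]

\smallskip
\emph{Step 3: inversion.} In the quadrant $\{x,t>0\}$, consider the regions
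\[
\Omega=\{t<\lambda'_{\lceil x\rceil}\},\qquad\Omega_1=\{xt<\cG(\log x)\},\qquad\Omega_2=\{xt<\cG(-\log t)\}.
\]
Slicing in each of the two directions gives
\[
|\Omega\triangle\Omega_1|=\int_0^\infty\Big|\lambda'_{\lceil x\rceil}-\frac{\cG(\log x)}x\Big|dx,\qquad|\Omega\triangle\Omega_2|=\|\cN_{\lambda'}-\cG\|_{L^1}.
\]
The change of variables $(u,r)=(\log x,xt)$ preserves area. With $E_r=\{\cG>r\}$, it gives
\[
|\Omega_1\triangle\Omega_2|=\int_0^{C\eps}|E_r\triangle(E_r+\log r)|\,dr .
\]
By the coarea formula, the range $r\ge\eps^2$ contributes at most $2\log(1/\eps)$ times the total variation of $\cG$, which is $O(\eps\log(1/\eps))$. The range $r<\eps^2$ contributes at most $2\int\min(\cG,\eps^2)$. This is $O(\sqrt\eps)$, as one sees by cutting the integral at $u=\eps^{-3/2}$ and using $\int u\,\cG(u)\,du\le C/\eps$. Thus $|\Omega\triangle\Omega_1|\to0$.

The function $\cG(\log x)/x$ has total variation $O(\eps)$, so replacing $x$ by $\lceil x\rceil$ changes it by $O(\eps)$ in $L^1$. We obtain $\sum_j|\lambda'_j-\cG(\log j)/j|\to0$.

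Finally, $K_\emptyset$ adds one eigenvalue $a_0+o(1)$. Shifting the sequence $\lambda'$ by one place costs at most $2\lambda_1'=o(1)$ in $\ell^1$. The proposition now follows from~\eqref{iso} and~\eqref{block}.
\end{proof}

\subsection{Frequent and rare components}

Call a set $B$ with $|B|\le R$ \emph{frequent} if $P_B>1/n$, and \emph{rare} otherwise. The empty set is frequent. By~\eqref{PB} and~\eqref{sup},
\[
\vartheta:=\sup_{t>0}\,t\,\#\{B:1\le|B|\le R,\ P_B>t\}\to0 .
\]
Consequently,
\begin{equation}\label{fr}
\#\{B\text{ frequent}\}\le1+\vartheta n,\qquad\sum_{B\text{ rare}}P_B^2\le\int_0^{1/n}2t\,\frac\vartheta t\,dt=\frac{2\vartheta}n .
\end{equation}
Let $\Pi$ be the projection onto the sum of the frequent $H_B$. Write $y_i=y_i^{\rm f}+y_i^{\rm r}$ with $y_i^{\rm f}=\Pi y_i$. Both parts are uniformly bounded functions. Since $\Phi$ takes finitely many values, the $y_i^{\rm f}$ lie in a deterministic subspace of dimension $r_n\le C(1+\vartheta n)=o(n)$.

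Say that row $i$ \emph{collides} if its index set shares a rare subset with the index set of another row. A given $B$ is contained in a given index set with probability at most $R^RP_B$. By~\eqref{fr}, row $i$ collides with probability at most $Cp\vartheta/n=o(1)$. Put
\[
\bar y_i=y_i^{\rm r}\,\1\{i\text{ does not collide}\}.
\]
These functions are bounded, centered and pairwise orthogonal in $H$. Let $\bar M=Y[\bar y]Y[\bar y]^\top$.

\begin{proof}[\textbf{Proof of Theorem~\ref{tzipf}}]
By orthogonality, $\E\tr\bar M^2\le Cp+Cp^2/m\le Cp$. Hence
\[
\sum_{j\le J}s_j(Y[y^{\rm r}])^2\le2(J\tr\bar M^2)^{1/2}+2\|Y[y^{\rm r}-\bar y]\|_{\rm F}^2=o_{\PP}(p).
\]
By~\eqref{mirsky}, we may replace $Y[y]$ with $Y[y^{\rm f}]$.

The matrix $M^{\rm f}=Y[y^{\rm f}]Y[y^{\rm f}]^\top$ has conditional mean $\Xi=(\langle y_i^{\rm f},y_{i'}^{\rm f}\rangle)_{i,i'}$. Its range lies almost surely in that of $\Xi$, which has dimension at most $r_n$. Therefore
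\[
\E\|M^{\rm f}-\Xi\|_{\rm tr}\le\sqrt{r_n}\,\E\|M^{\rm f}-\Xi\|_{\rm F}\le Cp\sqrt{r_n/m}=o(p).
\]
The nonzero eigenvalues of $\Xi/p$ are those of $p^{-1}\sum_iy_i^{\rm f}\otimes y_i^{\rm f}$. This is an average of bounded i.i.d.\ operators on a space of dimension $r_n$. By the same argument, its expected distance in trace norm from its mean $\Pi K\Pi$ is at most $C\sqrt{r_n/p}=o(1)$.

By~\eqref{block}, we may replace $\Pi K\Pi$ with $\Pi K'\Pi$. The latter differs from $K'$ by the rare blocks, which have operator norm at most $C/n$. Adding them changes the $J$ largest eigenvalues by at most $CJ/n=o(1)$ in total. We conclude by~\eqref{block}, Proposition~\ref{ppop} and Lemma~\ref{lreduce}.
\end{proof}

For the global law we use the following theorem of Bai and Zhou~\cite[Theorem 1.1]{BZ}. Let $\bar y$ be a centered random vector in $\R^p$ whose covariance matrix has bounded norm and limiting spectral measure $\nu$. Assume that $\var(\bar y^\top A\bar y)=o(p^2)$ for every sequence of deterministic matrices $A$ of bounded norm. If $p/m\to\gamma\in(0,\infty)$, then the sample covariance matrix of $m$ independent copies of $\bar y$ has limiting spectral measure $\MP_\gamma\boxtimes\nu$.

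\begin{proof}[\textbf{Proof of Theorem~\ref{tglobal}(a)}]
The matrix $Y[y]-Y[\bar y]$ has rank $o_{\PP}(n)$, so it suffices to study $\bar M$. Condition on the $\Phi_i$ and the indices. The vector $\bar y(x)$ then has a diagonal covariance matrix, with bounded entries $\|\bar y_i\|^2$.

Except for $o_{\PP}(p)$ rows, these entries equal
\[
\sum_S\|(\Phi_i)_S\|^2\,\1\Big\{\sum_{a\in S}\frac{-\log P_{k_{ia}}}{\log n}\ge1\Big\},
\]
and these quantities are i.i.d.\ before conditioning. If $k$ has law $P$, then by~\eqref{prof} the sum of $-\log P_k$ and an independent standard exponential has density $\cN_P$. So $-\log P_k/\log n$ converges in law to $V_1$. Sums of the $V_a$ have no atom at $1$. Hence the empirical law of the $\|\bar y_i\|^2$ converges in probability to the law of $D_L$.

It remains to check the variance condition, and we may take $A$ real and symmetric. Let $I_k$ be the set of rows that use the index $k$. Since $\E\sum_k|I_k|^2\le Rp+R^2p^2\sum_kP_k^2$, we have $\max_k|I_k|=o_{\PP}(p)$.

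Resampling $x_k$ changes $\bar y$ into a vector $\bar y'$ with the same law, which differs from $\bar y$ only on $I_k$. The quadratic form changes by $(\bar y-\bar y')^\top A(\bar y+\bar y')$. Each row belongs to at most $R$ of the sets $I_k$. The Efron--Stein inequality~\cite{ES} thus gives
\[
\var(\bar y^\top A\bar y)\le C\sum_k|I_k|\sum_{i\in I_k}\E(A\bar y)_i^2\le CR\max_k|I_k|\ \E|A\bar y|^2=o_{\PP}(p^2).
\]
The theorem of Bai and Zhou applies along almost surely convergent subsequences, and Lemma~\ref{lreduce} completes the proof.
\end{proof}

\subsection{Exponents and tails}

We return to the limiting neuron $F$.

\begin{proof}[\textbf{Proof of Corollary~\ref{cor}}]
Theorem~\ref{tzipf} gives, uniformly for $s$ in compact subsets of $[0,1)$,
\begin{equation}\label{cum}
\frac1p\sum_{2\le j\le n^s}\lambda_j=\int_0^s\varrho_L+o_{\PP}(1).
\end{equation}
Let $L$ be fixed. Some $a_d$ with $d\ge1$ is positive, so $\varrho_L$ is bounded below on compact subsets of $(0,1)$. Together with Theorem~\ref{tzipf}, this gives the second claim of (a).

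For the first claim, let $j=\lfloor n^s\rfloor$. We have $\lambda_j\le\tr M/j\le Cp/j$. For $s<s'<1$, \eqref{cum} gives $n^{s'}\lambda_j\ge p\int_s^{s'}\varrho_L-o_{\PP}(p)$. Let $s'\downarrow s$.

For (b), take $s=c/L$ in~\eqref{cum}, and note that $\lambda_1=o_{\PP}(p)$ in case (C). As $L\to\infty$, the variable $LV_1$ converges in law to a standard exponential. So $\int_0^{c/L}\varrho_L$ converges to the distribution function of the stated mixture, which is continuous and strictly increasing on $(0,\infty)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{tglobal}(b)}]
We first show that $\PP(D_L>t)\asymp t^{-\alpha}$. We have $\E\tau_a^{-2}\le Ca^{-2}$ for $a\ge3$. Hence $\E(\sum_{a\ge3}\xi_a^2)^\alpha<\infty$, by subadditivity if $\alpha\le1$ and by Minkowski's inequality otherwise. Let $Z'=\sum_{a\ge3}\xi_a\chi_a$. Since $\|Z'\|^2\le\sum_{a\ge3}\xi_a^2+(\sum_{a\ge3}\xi_a)^2$, Khintchine's inequality gives $\E\|Z'\|^{2\alpha}<\infty$. Thus both $\sum_{a\ge3}\xi_a^2$ and $\|Z'\|^2$ have tails $o(t^{-\alpha})$.

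The sets $\emptyset$ and $\{1\}$ do not contribute to $D_L$. Therefore
\[
D_L\le\E_\chi\var_\chi(Z_+\mid\chi_1)\le\sum_{a\ge2}\xi_a^2 .
\]
Since $\PP(\xi_2^2>t)\le t^{-\alpha}/2$, the upper bound follows.

For the lower bound, suppose that $\xi_1>0>\xi_2$. The function $(\xi_1\chi_1+\xi_2\chi_2)_+$ depends on $\chi_2$, but it vanishes on the event $\{\chi_1=0\}$, which has positive probability. So it is not a sum of functions of one variable, and its $\{1,2\}$-component is nonzero. By homogeneity and compactness, this component has norm at least $c|\xi_2|$ when $|\xi_2|\le\xi_1\le2|\xi_2|$. In that case $\|F_{\{1,2\}}\|\ge c|\xi_2|-\|Z'\|$.

Now consider the event that $\xi_1$ and $-\xi_2$ both lie in $(2\sqrt t/c,4\sqrt t/c)$ and that $V_1+V_2>1$. It has probability at least $c't^{-\alpha}$. On this event $D_L>t$, unless $\|Z'\|^2>t$. This proves the lower bound.

To transfer the estimate, realize $\mu_L$ as the limiting spectrum of $m^{-1}\mathsf D^{1/2}\mathsf G\mathsf G^\top\mathsf D^{1/2}$. Here $\mathsf G$ is a standard Gaussian $p\times m$ matrix, and $\mathsf D$ is diagonal with independent copies of $D_L$. For a Gaussian matrix of aspect ratio $\gamma'$, the largest eigenvalue of the sample covariance matrix tends to $(1+\sqrt{\gamma'})^2$. If $\gamma'<1$, the smallest tends to $(1-\sqrt{\gamma'})^2$~\cite{BS}.

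The first fact gives $\mu_L((t,\infty))\le\PP(D_L\ge t/(1+\sqrt\gamma)^2)$. For large $t$, the second shows that the principal submatrix on the rows with $\mathsf D_{ii}>4t$ has all its eigenvalues above $2t$, with probability tending to one. Interlacing gives $\mu_L((t,\infty))\ge\PP(D_L>4t)$.
\end{proof}

\section{Collapse at logarithmic depth}\label{scoll}

At logarithmic depth, the errors in~\eqref{step} no longer add up to $o(1)$. We therefore apply the coupling only to the last layers.

\begin{proof}[\textbf{Proof of Theorem~\ref{tcoll}}]
Neither $\Gamma_\ell$ nor the weights $q_v$ depend on $N$, so we may take $N=\log n$. The proofs of~\eqref{mom}, \eqref{half} and~\eqref{step} use only that $N\sim\log n$ and, for~\eqref{step}, that the directions in the previous layer are nonnegative. They therefore apply at any depth and for any input law.

Fix $c'\in(0,c)$ and let $\ell_0=L-\lfloor c'\log n\rfloor$, which is at least $1$ for large $n$. Start the population at level $\ell_0$ from $\tilde\Gamma_{\ell_0}=\Gamma_{\ell_0}$. Then $\E\Wd(\Gamma_L,\tilde\Gamma_L)\le Cc'$.

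Fix $t\in(0,1/3)$, and call an individual of a generation $\ell>\ell_0$ heavy if $q_v>t$. A generation contains at most $\#\{i:\eta_{\ell,i}>t/2\}+t^{-1}\1\{\Sigma_\ell<1/2\}$ heavy individuals. So their expected total number is at most $Cc'/t$.

If $3t<\eta_v\le1$ and the other fitnesses of that generation sum to at most $2$, then $q_v\ge\eta_v/3>t$. The second condition is independent of $\eta_v$, and its probability tends to one by~\eqref{half}. For large $n$, the expected weight of the heavy individuals of a generation is thus at least $\log(1/(3t))/(4N)$. The weights of different generations are independent. Hence the expected weight of the individuals of generation $L$ whose lineage has no heavy member is at most $(3t)^{c'/4}+o(1)$.

Let $\mathcal V\subset H$ be the span of the types of the heavy individuals. Choose $c'$ small, and then $t$ small. For every $\delta>0$ we obtain an integer $k_0$ such that, for large $n$ and with probability at least $1-\delta$,
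\[
\dim\mathcal V\le k_0,\qquad\sum_j\rho_j^L\operatorname{dist}(\phi_j^L,\mathcal V)^\alpha\le\delta^{1+\alpha}.
\]
Work on this event. If $z=0$, then $Y$ has rank at most one. Otherwise, the choice of $b_L$ gives $z_i=\sum_jW^{L+1}_{ij}(\rho_j^L)^{1/\alpha}\phi_j^L$. Apply~\eqref{tail} to this sum and to its projection onto $\mathcal V^\perp$. With conditional probability at least $1-C\delta$, we get
\[
\|z_i\|\le\delta^{-1/\alpha},\qquad\operatorname{dist}(z_i,\mathcal V)\le\delta .
\]

Take a $\delta$-net of the ball of radius $\delta^{-1/\alpha}$ in $\mathcal V$. Its size is at most some $k$ depending only on $k_0$ and $\delta$. Replace each $z_i$ by a nearest point of the net. The resulting matrix has at most $k$ distinct rows. Since $f$ is bounded and Lipschitz, its expected squared Frobenius distance from $Y$ is at most $C\delta p$.

The sum $\sum_{j>k}\lambda_j$ is the squared Frobenius distance from $Y$ to the matrices of rank at most $k$, and it never exceeds $p\|f\|_\infty^2$. We conclude that $\limsup_n\E\,p^{-1}\sum_{j>k}\lambda_j\le C\delta$, which proves the theorem.
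\end{proof}

\end{document}
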